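# Boosting Past the Noise Rate Is Equivalent to Learning Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Servedio showed that under random classification noise a weak learner can be boosted to any error above the noise rate. They also showed that, if one-way functions exist, no efficient black-box booster can do better. We determine the exact assumption that this lower bound requires: efficient black-box boosting past the noise rate is possible *if and only if* polynomial-size circuits are PAC learnable.

The lower bound therefore holds as soon as any class of small circuits is hard to learn, even in the worst case and without noise. This hypothesis is not known to yield any one-way function, and it cannot be weakened further. The main step turns a booster that beats the noise barrier, for a single choice of constant parameters, into a distribution-free learning algorithm for all circuits.

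## 1 Introduction

A weak learning algorithm predicts its target slightly better than a coin toss. Schapire [18] proved that in the noise-free PAC model [22] such an algorithm can be efficiently *boosted* to arbitrary accuracy, and asked what happens when the data are noisy.

Kalai and Servedio [13] studied this question for random classification noise, where each label is flipped independently with probability $\eta<\frac12$. They gave a booster with error $\eta+\tau$ for every $\tau>0$. They also proved that no polynomial-time black-box booster guarantees error $\eta-\tau$, provided that one-way functions exist.

As they observed, some hardness assumption is unavoidable. But one-way functions provide hard problems that can be generated efficiently along with their solutions, whereas a booster must handle every target and every distribution. So it was conceivable that the noise barrier is a cryptographic phenomenon, and that it disappears if one-way functions do not exist. In this paper we show that the barrier disappears only if every small circuit can be learned without any weak learner.

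### 1.1 Our Results

For a noise rate $\eta$ and a weak learning advantage $\gamma$, let
$$\epsilon^*(\eta,\gamma)=\frac{\eta(1-2\gamma)}{1+2\gamma(1-2\eta)}.$$
This quantity is less than $\eta$ and tends to $\eta$ as $\gamma\to0$. Fix any rational constants $\eta,\gamma\in(0,\frac12)$ and $0<\epsilon<\epsilon^*(\eta,\gamma)$. Our main result, Theorem 7, says that the following statements are equivalent:

- Some efficient black-box booster achieves error $\epsilon$ from advantage $\gamma$ at noise rate $\eta$.
- Some efficient black-box booster achieves arbitrarily small error from every advantage at every noise rate below $\frac12$.
- Polynomial-size circuits are PAC learnable from noise-free examples.

One-way functions make circuits hard to learn [22, 10, 11], so this contains the impossibility theorem of [13, Theorem 9]. It also gives that theorem under assumptions not known to imply one-way functions. For example, a booster that beats the barrier would yield polynomial-time distribution-free learning algorithms for DNF formulas and decision trees.

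The lower bound in [13] applies even to boosters that work only under the uniform distribution. We show that such a booster already yields a weak learning algorithm for all circuits from uniform random examples (Theorem 9).

Since our assumptions are worst-case, so are our conclusions. We show that each booster fails on some input, while the cryptographic assumption of [13] makes it fail on a random target.

### 1.2 Our approach

The lower bound of [13] uses a pseudorandom target with few positive examples. Its weak learner is unhelpful unless it is shown many distinct positive instances. Noise prevents the booster from collecting such instances from its sample, and pseudorandomness prevents it from inventing them.

Two things go wrong if the target is built from a function $g$ that is merely hard to learn. First, positive instances may be easy to invent, as they are for the decryption function of a public-key cryptosystem. Second, a reduction that has only random examples of $g$ cannot evaluate $g$ on invented instances. It cannot even tell whether the booster has succeeded.

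We deal with both problems by masking $g$ with a random $k$-wise independent function $h$. The reduction knows $h$ and a large table of values of $g$, and it gives the booster examples from a few random rows. Suppose the booster finds new instances on which $g\oplus h$ is biased. Then the values of $h$ there are statistically dependent on the instances themselves. This dependence can be stated without reference to $g$, and detecting it is an instance of the Statistical Difference problem. A second use of the booster solves that problem.

We must also show that there is no such dependence when the table is random. Limited independence does not give this directly. The weak learner has to evaluate $h$, so the booster is allowed far more than $k$ examples. What saves us is that the booster's set of new instances has a short description and is computed from a small random part of the table. We show that its distribution is then essentially a low-degree function of the table, with a degree that does not depend on the booster's running time. This lets us fix $k$ first and choose the size of the table afterwards.

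The outcome is a test that distinguishes correctly labeled tables from randomly labeled ones, and such a test yields a learning algorithm.

### 1.3 Related Work

The closest work is [13]. Our weak learner is a simplified version of theirs, and Lemma 11 is essentially their calculation for a random target. Long and Servedio [14, 15] gave simpler noise-tolerant boosters. Diakonikolas et al. [6] obtained upper and lower bounds for Massart noise, and their lower bound also assumes one-way functions.

Applebaum, Barak and Xiao [2] derived hardness of learning from auxiliary-input one-way functions. The argument of [13] extends routinely to that assumption, and Lemma 12 is such an extension. This falls short of our theorem, because Xiao [24] gave an oracle relative to which learning is hard but even auxiliary-input one-way functions do not exist. See [9] for a recent survey of how learning relates to cryptographic assumptions.

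Several of our tools have precedents. Combining a hash function with a mask goes back to the authentication scheme of Wegman and Carter [23]. Angluin and Kharitonov [1] used signatures to make instances invented by a learner useless. The passage from distinguishing to learning is due to [25, 3] (see also [21]). The fact that random subsampling suppresses high-degree terms is used, for example, in [12].

The direction from learning to boosting uses standard ideas. These are majorities over groups of examples (compare [4]), a squared-error potential [19, 7], and the minimax view of weak learning [8]. We prove it for completeness. Our main contribution is the opposite direction.

## 2 PAC Learning Preliminaries

Let $f:\{0,1\}^n\to\{0,1\}$ and let $\mathcal D$ be a distribution on $\{0,1\}^n$. The oracle $EX(f,\mathcal D,\eta)$ returns an instance $x\sim\mathcal D$ with the label $f(x)$, flipped independently with probability $\eta$. Hypotheses are Boolean circuits, and the *error* of $\varphi$ is $\Pr_{\mathcal D}[\varphi(x)\ne f(x)]$. As in [13], learning and boosting algorithms are told $\eta$. We write labels as $\pm1$ when discussing correlations.

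**Definition 1** *Circuits are* PAC learnable *if there is a randomized algorithm with the following guarantee. It is given $n\le s$, $\epsilon$, $\delta$ and $EX(f,\mathcal D,0)$, where $f$ has a circuit of size at most $s$ and $\mathcal D$ is arbitrary. It runs in time $\mathrm{poly}(s,\frac1\epsilon,\frac1\delta)$, and with probability at least $1-\delta$ its hypothesis has error at most $\epsilon$. Circuits are* weakly learnable *if this holds for $\epsilon=\frac12-\frac1{\mathrm{poly}(s)}$.*

The next two definitions follow [13], with the cost of the weak learner made explicit. A black-box booster is not told the concept class, so it suffices to consider classes that contain one function. As in [13], the weak learner may have that function built in.

**Definition 2** *A* noise-tolerant $\gamma$-weak learner *for $f$ with cost $(\sigma,c)$ is a sequence $A=(A_\lambda)_{\lambda\ge2}$ of randomized circuits, where $A_\lambda$ has size at most $\sigma\lambda^c$, counting inputs and outputs. For every $\mathcal D$ and every $\eta'\le\frac12-\frac1\lambda$, on examples from $EX(f,\mathcal D,\eta')$ the circuit $A_\lambda$ must output a hypothesis of error at most $\frac12-\gamma$ with probability at least $1-\frac1\lambda$.*

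**Definition 3** *A* black-box noise-tolerant booster *is a randomized algorithm $B$ that is given $n,\sigma,c,\gamma,\eta,\epsilon,\delta$, the oracle $EX(f,\mathcal D,\eta)$, and access to a weak learner $A$ for $f$ as in Definition 2. At a charge of $\sigma\lambda^c$ steps, $B$ may run $A_\lambda$ on labeled examples of its choice and read the output. For each fixed $c$ and all $f,\mathcal D,A$, it must run in time $\mathrm{poly}(n,\sigma,\frac1\gamma,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta})$ and achieve error at most $\epsilon$ with probability at least $1-\delta$.*

*An* $(\eta,\gamma,\epsilon)$-booster *has to meet this requirement only for the indicated constants and $\delta=0.01$.*

In our lower bound $c=7$ and $\sigma$ is bounded by a fixed polynomial in $n$.

We write $\Delta$ for statistical distance. In the promise problem *Statistical Difference* (SD) we are given two circuits that sample distributions $P$ and $Q$. We must answer "far" if $\Delta(P,Q)\ge\frac23$ and "close" if $\Delta(P,Q)\le\frac13$. We say SD is *easy* if it has a bounded-error probabilistic polynomial-time (p.p.t.) algorithm.

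We use two known results. Appendix A explains how the second follows from the cited papers.

**Fact 1 ([18])** *If circuits are weakly learnable under all distributions, then they are PAC learnable.*

**Fact 2 ([17, 16, 11, 10])** *Suppose SD is not easy, and fix $b\ge1$. Then there are functions $g_{w,K}:\{0,1\}^{|w|}\to\{0,1\}^b$, indexed by strings $w$ and keys $K\in\{0,1\}^{\mathrm{poly}(|w|)}$, with two properties. First, $g_{w,K}(x)$ is computable from $(w,K,x)$ in polynomial time. Second, for every p.p.t. oracle algorithm $E$ there are infinitely many $w$ such that*
$$\left|\Pr_K[E^{g_{w,K}}(w)=1]-\Pr_g[E^{g}(w)=1]\right|<\tfrac12,$$
*where $g:\{0,1\}^{|w|}\to\{0,1\}^b$ is a uniformly random function.*

Both directions of our proof use the following form of Yao's hybrid argument [25]. For a distribution $\mathcal L$ on $\{0,1\}^n\times\{\pm1\}$, let $\mathcal L^\circ$ be the result of replacing the label by an independent uniform sign.

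**Lemma 3** *Let $T$ be a randomized circuit that takes $r$ labeled examples, and suppose that*
$$\Pr[T(\mathcal L^r)=1]-\Pr[T((\mathcal L^\circ)^r)=1]\ge\tfrac14.$$
*Given $T$ and samples from $\mathcal L$, in time $\mathrm{poly}(n,r,|T|,\log\frac1\delta)$ we can find, with probability $1-\delta$, a $\pm1$-valued circuit $\varphi$ with $E_{\mathcal L}[\varphi(x)y]\ge\frac1{8r}$.*

**Proof:** Choose $j\in[r]$ uniformly. Fill the positions before $j$ from $\mathcal L^\circ$ and those after $j$ from $\mathcal L$, and fix the coins of $T$ at random. This leaves a function $T'(x,y)$ of position $j$. By telescoping, $E_{\mathcal L}T'-E_{\mathcal L^\circ}T'$ has expectation at least $\frac1{4r}$. The function $\psi(x)=T'(x,1)-T'(x,-1)$ satisfies
$$E_{\mathcal L}[\psi(x)y]=2\,(E_{\mathcal L}T'-E_{\mathcal L^\circ}T').$$
Obtain $\varphi$ from $\psi$ by replacing the value $0$ with one uniformly chosen sign. The correlation of $\varphi$ is at most $1$ and has expectation at least $\frac1{2r}$. So it is at least $\frac1{4r}$ with probability at least $\frac1{4r}$. Generate $O(r\log\frac2\delta)$ candidates, estimate their correlations to within $\frac1{16r}$, and output the best. ∎

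## 3 Boosting to arbitrary accuracy when circuits are learnable

Throughout this section we assume that circuits are PAC learnable. We show that the noise can then be handled directly, so that a booster has no need to call its weak learner. The first step is to group weakly labeled examples into bags whose labels are almost never wrong.

**Lemma 4** *Suppose $E_{\mathcal L}[f(x)y]\ge\alpha>0$ for some $\pm1$-valued circuit $f$ of size at most $s$, where $s\ge n$. Given $s$, $\alpha$ and samples from $\mathcal L$, in time $\mathrm{poly}(s,\frac1\alpha,\frac1\delta)$ we can find, with probability $1-\delta$, a circuit $\varphi$ with $E_{\mathcal L}[\varphi(x)y]\ge\beta$. Here $\beta=1/\mathrm{poly}(s,\frac1\alpha)$ depends only on $s$ and $\alpha$.*

**Proof:** Let $r$ be odd. To form a bag, draw $(x_1,y_1),\dots,(x_r,y_r)$ from $\mathcal L$ and a uniform sign $\xi$. The bag is $Z=((x_j,\xi y_j))_{j\le r}$, and its label is $\xi$. The function
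$$f^*\big((x_j,z_j)_{j\le r}\big)=\mathrm{sign}\sum_j f(x_j)z_j$$
has a circuit of size $\mathrm{poly}(r,s)$. By Hoeffding's inequality, $\Pr[f^*(Z)\ne\xi]\le e^{-\alpha^2r/2}$.

With $\epsilon=\delta=0.01$, the PAC learner uses at most $(rs)^C$ examples to learn $f^*$, for some constant $C$. Choose $r=\mathrm{poly}(s,\frac1\alpha)$ so that $(rs)^Ce^{-\alpha^2r/2}\le0.01$, and run the learner on bags. With probability at least $0.98$ it returns a circuit $H$ with $\Pr[H(Z)=\xi]\ge0.98$. By repeating and testing on fresh bags, we obtain with probability $1-\delta/2$ a circuit $H$ with $\Pr[H(Z)=\xi]\ge\frac34$.

Let $T$ take $r$ labeled examples, choose $\xi$, form $Z$, and accept if $H(Z)=\xi$. It accepts $\mathcal L^r$ with probability at least $\frac34$. Under $(\mathcal L^\circ)^r$ the bag is independent of $\xi$, so $T$ accepts with probability $\frac12$. Lemma 3 now gives the result with $\beta=\frac1{8r}$. ∎

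**Lemma 5** *Circuits of size $s\ge n$ can be learned from $EX(f,\mathcal D,\eta)$ to error $\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(s,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta})$.*

**Proof:** Put $a=1-2\eta$, so that $E[y\mid x]=af(x)$. We maintain a function $q:\{0,1\}^n\to[-a,a]$, initially $0$, and track the potential $\Phi(q)=E_{\mathcal D}[(af-q)^2]$, initially at most $1$.

Let $\mathcal L_q$ draw a noisy example $(x,y)$ and replace $y$ by a random sign $y'$ of mean $(y-q(x))/2$. For every $\varphi$,
$$E_{\mathcal L_q}[\varphi(x)y']=\tfrac12E_{\mathcal D}[\varphi\cdot(af-q)].$$
The quantity $f\cdot(af-q)$ is nonnegative, and it is at least $a$ wherever $\mathrm{sign}(q)\ne f$. So if $\mathrm{sign}(q)$ has error above $\epsilon/2$, then Lemma 4 applies to $\mathcal L_q$ with $\alpha=a\epsilon/4$. It returns $\varphi$ with $E_{\mathcal D}[\varphi\cdot(af-q)]\ge2\beta$. We replace $q$ by $q+2\beta\varphi$, clipped to $[-a,a]$. Clipping cannot increase $\Phi$, so $\Phi$ falls by at least $8\beta^2-4\beta^2=4\beta^2$.

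Perform $\lceil1/(4\beta^2)\rceil+1$ such rounds with total failure probability $\delta/2$, cutting off any call that exceeds its time bound. Since $\Phi\ge0$, at least one of the hypotheses $\mathrm{sign}(q)$ encountered has error at most $\epsilon/2$. A hypothesis of error $e$ disagrees with the noisy label with probability $\eta+ae$. We estimate these probabilities to within $a\epsilon/4$ and output the best hypothesis. ∎

**Theorem 6** *If circuits are PAC learnable, then a black-box noise-tolerant booster exists.*

**Proof:** Suppose $f$ has a $\gamma$-weak learner with cost $(\sigma,c)$. Consider $A_2$ on noise-free examples. It shows that under every distribution, some circuit of description length at most $\sigma2^c$ has error at most $\frac12-\gamma$.

By the minimax theorem there is a distribution over these circuits that is correct on each $x$ with probability at least $\frac12+\gamma$. The majority of $\lceil n/\gamma^2\rceil$ independent draws errs on a given $x$ with probability at most $e^{-2n}<2^{-n}$. Hence $f$ has a circuit of size $\mathrm{poly}(n,\sigma2^c,\frac1\gamma)$. The booster runs the algorithm of Lemma 5 with this size bound. ∎

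## 4 Boosting past the noise rate is as hard as learning circuits

We now come to the main result.

**Theorem 7** *Let $\eta,\gamma\in(0,\frac12)$ and $0<\epsilon<\epsilon^*(\eta,\gamma)$ be rational constants. The following are equivalent:*

*(a) An $(\eta,\gamma,\epsilon)$-booster exists.*

*(b) A black-box noise-tolerant booster exists.*

*(c) Circuits are PAC learnable.*

Every $\epsilon<\eta$ is below $\epsilon^*(\eta,\gamma)$ for a small enough constant $\gamma$. So unless circuits are learnable, no booster guarantees any constant error below the noise rate.

We first fix some constants. Choose a dyadic rational $p$ with $\epsilon<p<\epsilon^*(\eta,\gamma)$. Choose $b$ and a subset $G$ of $\Sigma=\{0,1\}^b$ with $|G|=p|\Sigma|$. Let
$$\rho=\frac{p(1-\eta)}{p(1-\eta)+(1-p)\eta}.$$
If a $p$ fraction of instances are positive, then $\rho$ is the probability that an example labeled $1$ is truly positive. We have $p<\rho$. The condition $p<\epsilon^*(\eta,\gamma)$ is equivalent to $\frac p{1-p}<\frac\eta{1-\eta}\cdot\frac{1-2\gamma}{1+2\gamma}$, and hence to $\rho<\frac12-\gamma$. Put
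$$\kappa=\tfrac13\left(\tfrac12-\gamma-\rho\right),\qquad \theta=\rho+2\kappa=\tfrac12-\gamma-\kappa,\qquad \epsilon'=\tfrac12(\epsilon+p).$$

Let $s\ge n\ge b$, where $s$ is a size parameter, and let $m=\lceil s/\kappa^2\rceil$. From now on $s$ is sufficiently large, and $o(1)$ refers to $s\to\infty$.

The following weak learner for a target $F:\{0,1\}^n\to\{0,1\}$ only summarizes its input, unless that input contains many distinct positive instances.

**Algorithm $A^F_\lambda$:**

1. Read $16m^3\lambda^3$ labeled examples and divide them into consecutive *blocks* of $m$ examples.
2. Call a block *dense* if it contains at least $\theta m$ distinct instances $x$ with $F(x)=1$. If some block is dense, output $F$.
3. Otherwise output the *lookup hypothesis*. This predicts the majority label on each instance that occurred at least $4m\lambda^3$ times, and predicts $0$ elsewhere.

The lookup hypothesis can be computed without knowing $F$.

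**Claim 8** *$A^F$ is a noise-tolerant $\gamma$-weak learner for $F$ with cost $(\sigma,7)$, where $\sigma$ is polynomial in $s$ and the circuit size of $F$.*

**Proof:** Comparing all pairs of examples and counting occurrences takes $\mathrm{poly}(s)\lambda^6\log\lambda$ gates, and $F$ is evaluated once per example. This gives the cost bound.

Call $x$ *light* if $\mathcal D(x)<\frac1{2m^2}$, and let $\nu$ be the total probability of light positive instances.

Suppose first that $\nu>\frac12-\gamma$. By Hoeffding's inequality, a block has fewer than $\theta m$ light positive draws with probability at most $e^{-2\kappa^2m}\le\frac14$. It repeats a light instance with probability at most $\binom m2\frac1{2m^2}\le\frac14$. So the blocks are independently dense with probability at least $\frac12$ each. There are at least $\lambda$ blocks, and thus $F$ is output with probability at least $1-2^{-\lambda}\ge1-\frac1\lambda$.

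Now suppose that $\nu\le\frac12-\gamma$. Since $F$ has error $0$, it suffices to bound the error of the lookup hypothesis. At most $2m^2$ instances are not light, and each has expected count at least $8m\lambda^3$. By a Chernoff bound, each fails to be stored with probability at most $e^{-m\lambda^3}$. At most $4m^2$ instances are stored. Given the sequence of instances, each stored label is wrong with probability at most $e^{-8m\lambda}$, since the noise rate is at most $\frac12-\frac1\lambda$.

The total probability of these failures is at most $6m^2e^{-4m\lambda}\le\frac1\lambda$. If none occurs, the lookup hypothesis errs only on light positive instances, so its error is at most $\nu$. ∎

### 4.1 Proof of Theorem 7

Theorem 6 shows that (c) implies (b), and (b) clearly implies (a). The remaining implication is part of the following theorem.

**Theorem 9** *Let $\eta,\gamma,\epsilon$ be as in Theorem 7. If an $(\eta,\gamma,\epsilon)$-booster $B$ exists, then circuits are PAC learnable. If $B$ is guaranteed to work only when $\mathcal D$ is uniform, then circuits are weakly learnable under the uniform distribution.*

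**The targets.** Let $\ell=(n+1)m$ and $k=\ell+m$. Let $h:\{0,1\}^n\to\Sigma$ be a uniformly random polynomial of degree less than $k$ over $GF(2^n)$, truncated to $b$ bits. Its values at any $k$ or fewer distinct points are independent and uniform. For $g:\{0,1\}^n\to\Sigma$ define
$$F_{g,h}(x)=1\iff g(x)\oplus h(x)\in G.$$

If $g$ has a circuit of size at most $s$, then $A^{F_{g,h}}$ has cost $(\sigma,7)$ for a value $\sigma=\mathrm{poly}(s)$ that does not depend on $g$ or $h$. We always give this $\sigma$ to $B$. Let $t=\mathrm{poly}(s)$ be a power of two, at least $s$, that bounds the resulting running time of $B$. Let $M=16t^2$. Note that $k$ was chosen before $t$.

**The simulation.** A *table* is a pair $(X,u)$, where $X=(X_1,\dots,X_M)$ is a list of instances and $u\in\Sigma^M$. We call $X$ *proper* if its entries are distinct. We write $g(X)$ for $(g(X_1),\dots,g(X_M))$. A distribution $\mathcal D$ is *spread* if $X\sim\mathcal D^M$ is proper with probability at least $0.99$.

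**A dry run on $(X,u)$:**

1. Choose $h$ and set $v=u\oplus h(X)$. Let $y_i=1$ if $v_i\in G$, and $y_i=0$ otherwise.
2. Choose $I=(i_1,\dots,i_t)$ uniformly from $[M]^t$. Prepare the examples $(X_{i_j},y_{i_j})$, and flip each label independently with probability $\eta$.
3. Run $B$ for at most $t$ steps on these examples. Answer every call to the weak learner with the lookup hypothesis. Let $\varphi$ be the output of $B$, or the constant $0$ if there is none.

To implement the flips with fair coins we round $\eta$ to $2s$ bits. This changes the probability of any event in a dry run by at most $t2^{-2s}$, which the bounds below absorb.

A dry run takes polynomial time and submits at most $t$ blocks. We split the set of distinct instances in each block into an *inside part*, consisting of those that appear in $X$, and an *outside part*.

Suppose $u=g(X)$, so that $y_i=F_{g,h}(X_i)$. Call a set $S$ of at most $m$ instances *rich* if $F_{g,h}$ equals $1$ on at least $\rho|S|+\kappa m$ of them. We consider three events:

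- FIT: $\varphi(X_i)\ne y_i$ for at most $\epsilon'M$ indices $i$.
- IN: some block has a rich inside part.
- OUT: some block has a rich outside part.

Let WIN be their union. FIT and IN can be decided from the table and the run. Deciding OUT requires values of $g$ that are not in the table.

**Lemma 10** *Let $g$ have a circuit of size at most $s$, and let $\mathcal D$ be a spread distribution under which $B$ works. For $X\sim\mathcal D^M$ and $u=g(X)$, we have $\Pr[X\text{ is proper and WIN}]\ge0.9$.*

**Lemma 11** *Let $X$ be proper, let $g$ be a uniformly random function, and let $u=g(X)$. Then $\Pr[\mathrm{WIN}]\le0.04$.*

**Lemma 12** *If $B$ works under the uniform distribution, then SD is easy.*

**Detecting OUT without $g$.** We associate two distributions with a table. Perform a dry run, choose $J\in[t]$ uniformly, and let $z$ be the outside part of the $J$th block, written in sorted order. If there is no such block, $z$ is empty.

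- $P_{X,u}$ outputs $(z,h|_z)$, where $h|_z$ lists the values of $h$ on $z$.
- $Q_{X,u}$ outputs $(z,a)$, where $a$ is uniform in $\Sigma^{z}$.

Sampling circuits for both can be built from the table in polynomial time.

**Lemma 13** *Fix $g$ and a proper $X$, and let $u=g(X)$. If $\Pr[\mathrm{OUT}]\ge0.1$, then $\Delta(P_{X,u},Q_{X,u})\ge\frac1{20t}$.*

**Lemma 14** *If $X$ is proper and $u$ is uniform in $\Sigma^M$, then $E_u[\Delta(P_{X,u},Q_{X,u})]\le2^{-s}$.*

We prove these five lemmas after deducing the theorem from them.

**Proof of Theorem 9:** By Lemma 12, SD has a p.p.t. algorithm with error at most $0.01$. Consider the following test.

**Algorithm TEST$(X,u)$:**

1. Reject if $X$ is not proper.
2. Perform a dry run, and accept if FIT or IN occurs.
3. Otherwise run the SD algorithm on the $t^3$-fold products of $P_{X,u}$ and $Q_{X,u}$. Accept if and only if it answers "far."

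Suppose first that the table is generated as in Lemma 10, and fix a proper $X$. If $\Pr[\mathrm{OUT}\mid X]<0.1$, then Step 2 accepts with probability at least $\Pr[\mathrm{WIN}\mid X]-0.1$. Otherwise, by Lemma 13 and Hoeffding's inequality, the two products are at distance at least $1-2e^{-t/800}\ge\frac23$, and TEST accepts with probability at least $0.99$. In both cases it accepts with probability at least $\Pr[\mathrm{WIN}\mid X]-0.1$. Averaging over $X$ and using Lemma 10, TEST accepts with probability at least $0.8$.

Suppose next that $u$ is uniform and independent of $X$. For proper $X$, such a $u$ is distributed as $g(X)$ for a random function $g$. By Lemma 11, Step 2 accepts with probability at most $0.04$. The two products are at distance at most $t^3\Delta(P_{X,u},Q_{X,u})$. By Lemma 14 and Markov's inequality, this exceeds $\frac13$ with probability at most $3t^32^{-s}=o(1)$. So TEST accepts with probability at most $0.04+0.01+o(1)\le0.1$.

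Now let $f$ be an unknown circuit of size at most $s_0$ on $n_0\le s_0$ inputs, and let $\mathcal D_0$ be any distribution. We may increase $s_0$ so that it is sufficiently large. Put $n=s_0+bn_0$ and $s=(b+1)s_0$. Let $\mathcal D$ be the distribution of $(x_0,x_1,\dots,x_b)$, where $x_0\in\{0,1\}^{s_0}$ is uniform and $x_1,\dots,x_b\sim\mathcal D_0$, all independently. Define
$$g(x_0,x_1,\dots,x_b)=(f(x_1),\dots,f(x_b)).$$
Then $g$ has size at most $s$. The uniform component $x_0$ makes $\mathcal D$ spread, because $M=\mathrm{poly}(s_0)$.

From $r=bM$ labeled examples we form a table by grouping them $b$ at a time and adding fresh strings $x_0$. If the labels are given by $f$, then $u=g(X)$ and TEST accepts with probability at least $0.8$. If the labels are independent coin tosses, then $u$ is uniform and TEST accepts with probability at most $0.1$.

Lemma 3 therefore finds a hypothesis with error at most $\frac12-\frac1{16r}$ under $\mathcal D_0$. So circuits are weakly learnable, and by Fact 1 they are PAC learnable.

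If $\mathcal D_0$ is uniform then so is $\mathcal D$. In that case the construction of the weak hypothesis uses the guarantee of $B$ only under the uniform distribution, which proves the second statement. ∎

### 4.2 Proofs of Lemmas 10 and 11

A dry run is a faithful simulation until the booster submits a dense block. So a successful booster must either learn without help or produce such a block. Against a random target it can do neither. In both proofs we use the fact that the indices in $I$ are distinct except with probability at most $\binom t2/M\le\frac1{32}$.

**Proof of Lemma 10:** Fix $h$ and write $F=F_{g,h}$. Define the *true run* to use the same table, indices, flips and coins as the dry run, but with calls answered by $A^F$.

Condition on any choice of distinct indices. Over the choice of $X$ and the flips, the examples are independent draws from $EX(F,\mathcal D,\eta)$. By Claim 8 and the guarantee of $B$, the true run outputs a hypothesis of error at most $\epsilon$ with probability at least $0.99$.

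The other $M-t$ rows are independent draws from $\mathcal D$, and are independent of this hypothesis. Since $\epsilon'>\epsilon$ and $t/M=o(1)$, Hoeffding's inequality shows that such a hypothesis errs on at most $\epsilon'M$ rows with probability $1-o(1)$. Thus, with probability at least
$$1-\tfrac1{32}-0.01-0.01-o(1)\ge0.9,$$
the list $X$ is proper and the output of the true run errs on at most $\epsilon'M$ rows.

Suppose this happens. If the dry run submits no dense block, then by induction on the calls the two runs coincide, and FIT holds. If it submits a dense block, then that block has at least $\rho m+2\kappa m$ distinct positive instances. The sizes of its two parts sum to at most $m$, so one part is rich, and IN or OUT holds. (Lemma 10) ∎

**Proof of Lemma 11:** For each $h$, the values of $F=F_{g,h}$ are independent bits of mean $p$. Condition on $h$, on distinct indices $I$, on the coins of $B$ and on the $t$ noisy labels. This determines all the blocks and $\varphi$.

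The values of $F$ remain independent. The conditional mean of $F(x)$ is $\rho$ if $x$ was sampled with label $1$, less than $p$ if it was sampled with label $0$, and $p$ if it was not sampled. All these means are at most $\rho$. By Hoeffding's inequality, each of the at most $2t$ parts is rich with probability at most $e^{-2\kappa^2m}\le e^{-2s}$.

Since $p<\frac12$, the hypothesis $\varphi$ errs on each of the $M-t$ unsampled rows independently with probability at least $p$. As $p>\epsilon'$, FIT has probability $o(1)$. Altogether,
$$\Pr[\mathrm{WIN}]\le\tfrac1{32}+2te^{-2s}+o(1)\le0.04.$$
(Lemma 11) ∎

### 4.3 Proof of Lemma 12

The idea is that an algorithm with oracle access to $g$ can decide OUT directly.

Suppose SD is not easy, and take the family $g_{w,K}$ from Fact 2. Let $n=|w|$, and let $s\ge n$ be a polynomial in $n$ that bounds the circuit size of $g_{w,K}$. The uniform distribution on $\{0,1\}^n$ is spread for large $n$.

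The algorithm $E^g(w)$ chooses $X$ uniformly and rejects if $X$ is not proper. Otherwise it queries $u=g(X)$, performs a dry run, and accepts if and only if WIN occurs. It decides OUT with at most $tm$ further queries.

For every sufficiently long $w$, Lemma 10 shows that $E$ accepts each $g_{w,K}$ with probability at least $0.9$. Lemma 11 shows that it accepts a random function with probability at most $0.04$. This contradicts Fact 2. ∎

### 4.4 Proofs of Lemmas 13 and 14

The event that witnesses a statistical distance may depend on $g$, even though our algorithm does not know $g$. This is all that Lemma 13 needs.

**Proof of Lemma 13:** Let $W$ be the set of pairs $(z,a)$ such that $g(x)\oplus a_x\in G$ for at least $\rho|z|+\kappa m$ instances $x\in z$.

When OUT occurs, $J$ selects a block with a rich outside part with probability at least $1/t$. Hence $P_{X,u}(W)\ge\frac1{10t}$. Under $Q_{X,u}$, given $z$, the events $g(x)\oplus a_x\in G$ are independent and have probability $p<\rho$. Hence $Q_{X,u}(W)\le e^{-2s}\le\frac1{20t}$. (Lemma 13) ∎

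**Proof of Lemma 14:** Fix a proper $X$. The possible values of $z$ are the sets of at most $m$ instances outside $X$. There are at most $(2^n+1)^m\le2^\ell$ of them.

The choice of $z$ depends on $u$ and $h$ only through $v=u\oplus h(X)$. Let $\pi_{z,I}(v)\in[0,1]$ be the probability of obtaining $z$ given $v$ and $I$. This probability is over the flips, the coins of $B$ and $J$. It depends only on the coordinates of $v$ listed in $I$. Let $\pi_z=E_I[\pi_{z,I}]$.

We expand functions on $\Sigma^M$ in the characters
$$\chi_\omega(v)=(-1)^{\sum_i\omega_i\cdot v_i},\qquad\omega\in\Sigma^M.$$
These are orthonormal under the uniform distribution. The *support* of $\chi_\omega$ is $\{i:\omega_i\ne0\}$. For a function $\psi$, let $\psi^{\mathrm{hi}}$ be the part of its expansion on characters whose support has more than $\ell$ elements.

**Claim 15** *For every $z$, $\|\pi_z^{\mathrm{hi}}\|_2\le4^{-\ell}$.*

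**Proof:** For independent $I$ and $I'$,
$$\|\pi_z^{\mathrm{hi}}\|_2^2=E_{I,I'}\big\langle\pi_{z,I}^{\mathrm{hi}},\pi_{z,I'}^{\mathrm{hi}}\big\rangle.$$
Every character that appears in $\pi_{z,I}$ is supported within $I$. So the inner product is zero unless $I$ and $I'$ share more than $\ell$ distinct indices. It is always at most $1$, by Parseval and Cauchy–Schwarz.

If more than $\ell$ indices are shared, then some $\ell+1$ entries of $I'$ lie in $I$. This has probability at most
$$\binom t{\ell+1}\left(\frac tM\right)^{\ell+1}\le\left(\frac{t^2}M\right)^{\ell+1}\le16^{-\ell}.$$
Taking square roots proves the claim. (Claim 15) ∎

For every $u$, $z$ and $a\in\Sigma^z$ we have
$$P_{X,u}(z,a)-Q_{X,u}(z,a)=E_h\Big[\pi_z(u\oplus h(X))\,\big(\mathbf 1[h|_z=a]-|\Sigma|^{-|z|}\big)\Big].\tag{1}$$

Consider a character $\chi$ whose support has at most $\ell$ elements. The value $\chi(u\oplus h(X))$ depends on $h$ at no more than $\ell$ instances of $X$. The set $z$ is disjoint from $X$ and has at most $m$ elements. Since $h$ is $(\ell+m)$-wise independent, $h|_z$ is uniform and independent of $\chi(u\oplus h(X))$. So $\chi$ contributes zero to (1), and we may replace $\pi_z$ there by $\pi_z^{\mathrm{hi}}$.

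For each $h$ we have $\sum_a\big|\mathbf 1[h|_z=a]-|\Sigma|^{-|z|}\big|\le2$. Summing the absolute values of (1) and halving gives
$$\Delta(P_{X,u},Q_{X,u})\le\sum_zE_h\big|\pi_z^{\mathrm{hi}}(u\oplus h(X))\big|.$$
When $u$ is uniform, so is $u\oplus h(X)$ for each $h$. By Claim 15,
$$E_u[\Delta(P_{X,u},Q_{X,u})]\le\sum_z\|\pi_z^{\mathrm{hi}}\|_1\le\sum_z\|\pi_z^{\mathrm{hi}}\|_2\le2^\ell4^{-\ell}\le2^{-s}.$$
(Lemma 14) ∎

We remark that the success probability $0.99$ in Definition 3 is not essential. A booster that succeeds with inverse polynomial probability can be repeated, and its best output selected on fresh noisy examples. This increases $\epsilon$ by an arbitrarily small constant, so Theorem 7 still applies.

## 5 Conclusions

There are only two possibilities for efficient black-box boosting under classification noise. If circuits are hard to learn, then the error guarantee of Kalai and Servedio's booster cannot be improved to any constant below the noise rate. If circuits are easy to learn, then arbitrary accuracy is possible without calling the weak learner.

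Any evidence that learning is hard now applies to boosting as well. One example is the random $k$-SAT assumption used in [5]. In the other direction, deriving the boosting lower bound from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is the same problem as deriving hardness of learning from that assumption, for which obstacles are known [2].

For boosters restricted to the uniform distribution we have proved only one implication. We do not know whether learning circuits under the uniform distribution suffices to construct such a booster.

## A Auxiliary-input pseudorandom function families

Fact 2 is a standard combination of three published results. The same chain is used in [2].

First, SD has a statistical zero-knowledge proof [17].

Second, if a problem with such a proof has no bounded-error p.p.t. algorithm, then an *auxiliary-input one-way function* exists ([16]; see [20] for promise problems). This is a family $\{f_w\}$ of functions on $\mathrm{poly}(|w|)$ bits, with $f_w(x)$ computable from $(w,x)$ in polynomial time. For every p.p.t. algorithm and every polynomial $q$, there are infinitely many $w$ for which the algorithm, given $w$, inverts $f_w$ on a random input with probability less than $1/q(|w|)$.

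Third, the constructions of [11, 10] turn a one-way function into a pseudorandom function family. Both the constructions and their security reductions are uniform and use the one-way function as a black box, so $w$ can be passed to them as an extra input. Let $g_{w,K}$ be the family obtained from $f_w$, with input length $|w|$ and output length $b$.

Suppose a p.p.t. algorithm distinguished $g_{w,K}$ from a random function with advantage at least $\frac12$ for all but finitely many $w$. The reductions would then invert $f_w$ with inverse polynomial probability for all but finitely many $w$, contradicting the second result.
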